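\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title[Spectral gap and one-dimensional marginals]{\bf The spectral gap of log-concave measures with the symmetries of the cube or of the simplex is asymptotically one-dimensional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Spectral gap; Poincar\'e inequality; Log-concave measure; Convex body; Exponential power distribution.}

\begin{abstract}
Let $\mu$ be a log-concave probability measure with the symmetries of the $n$-dimensional cube, or of the regular simplex with $n$ vertices. We prove that its spectral gap equals that of the law of a single coordinate, up to a factor $1+O(1/\log^2 n)$ which is uniform in $\mu$. An example shows that the error can be as large as $c/\log^3 n$. As a first consequence, the first positive Neumann eigenvalue of the unit ball of $\ell_\alpha^n$, $1\le\alpha<\infty$, is equivalent as $n\to\infty$ to $n^{2/\alpha}$ times the spectral gap of the exponential power distribution. As a second one, the best constant in the Kannan--Lov\'asz--Simonovits inequality, restricted to these symmetric measures, tends to $4$, and the simplex is asymptotically extremal.
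\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ be a log-concave probability measure on a Euclidean space, that is, a measure with density $e^{-V}$ where $V$ is convex with values in $\rr\cup\{+\infty\}$. Its spectral gap is the best constant in the Poincar\'e inequality,
\begin{equation}\label{eq:varia}
\lambda_1(\mu):=\inf_f\frac{\EE_\mu(f)}{\Var_\mu(f)},\qquad \EE_\mu(f):=\int|\nabla f|^2d\mu ,
\end{equation}
where $f$ runs over bounded Lipschitz functions of positive variance. If $V$ is smooth, this is the bottom of the non-zero spectrum of $-\LL_\mu$, where
$$\LL_\mu f:=\Delta f-\nabla V\cdot\nabla f .$$
If $\mu$ is uniform on a convex body $D$, it is the first positive Neumann eigenvalue of $D$, which we also write $\lambda_1(D)$.

On the real line the spectral gap is well understood. The formula of Chen and Wang \cite{cw}, in the form obtained by intertwining in \cite{bj}, states for smooth potentials that
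\begin{equation}\label{eq:chen}
\lambda_1(\mu)\ge\inf_{\rr}\frac{(-\LL_\mu f)'}{f'}\qquad\mbox{for every smooth $f$ with $f'>0$}.
\end{equation}
Bonnefont, Joulin and Ma \cite{bjm1} used it to compute several optimal constants, and to estimate closely the spectral gap of the exponential power distribution $\mu_\alpha$, whose density is proportional to $e^{-|t|^\alpha/\alpha}$.

In high dimension, the order of magnitude of $\lambda_1(\mu)$ is now known. Kannan, Lov\'asz and Simonovits (KLS) conjectured in \cite{kls} that
\begin{equation}\label{eq:kls}
\lambda_1(\mu)^{-1}\le C\,\|\Cov(\mu)\|_{\rm op}
\end{equation}
with $C$ universal. This was proved for the unit balls $B_\alpha^n$ of $\ell_\alpha^n$ in \cite{sodin,lw}, for the simplex in \cite{bw}, and up to logarithmic factors under symmetry assumptions in \cite{klartag,bce}. In 2026, Mikulincer and Zadik \cite{mz} settled the unconditional case, and the general case was established by Bizeul, Klartag and Lehec \cite{bkl}, who use a criterion of Song and Zhang; see also \cite{baka,mm}. These theorems determine the spectral gap up to a multiplicative constant. Its actual value is known in far fewer cases. The main ones are product measures and, asymptotically, spherically symmetric log-concave measures. For the latter, Bonnefont, Joulin and Ma \cite{bjm2}, improving on Bobkov \cite{bob03}, located it within a factor $n/(n-1)$. To our knowledge, no asymptotic equivalent was known even for the simplex, or for $B_\alpha^n$ with $\alpha\ne2,\infty$.

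We show here that a finite group of symmetries is enough to reduce the problem to the real line, with no loss in the limit. We consider log-concave probability measures $\mu$ which are invariant under the permutations of the coordinates of $\rr^n$ and satisfy one of the following assumptions:

\smallskip
$\circ$ (C): $\mu$ has a density on $\rr^n$ and is invariant under changing the signs of any even number of coordinates. This holds when $\mu$ has the symmetries of the cube, for instance when it is uniform on the unit ball of a $1$-symmetric norm.

$\circ$ (S): $\mu$ has a density on the hyperplane $H=\{x_1+\dots+x_n=0\}$, the gradient in \eqref{eq:varia} being that of $H$. In other words, $\mu$ has the symmetries of the regular simplex.
\smallskip

\noindent By the classification of Coxeter groups, this covers invariance under any irreducible finite reflection group of rank at least $9$. If $\nu$ denotes the law of $x_1$ under such a measure, our main result, Theorem \ref{main}, reads
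$$\lambda_1(\mu)\le\lambda_1(\nu)\le\Big(1+\frac{C}{\log^2n}\Big)\lambda_1(\mu)$$
with $C$ universal. No product structure, smoothness or strict convexity is assumed, and the proof does not use \eqref{eq:kls}.

The argument has two ingredients. First, symmetry and convexity force the vectors $x$ and $\nabla V(x)$ to be ordered in the same way. After a slight smoothing, this implies that $\partial_iV(x)$ is almost a function of $x_i$ alone, outside a set of very small measure and as long as $x_i$ is not too far in the tails. A function which is optimal in \eqref{eq:chen} can then be transplanted to $\rr^n$. Second, the exceptional set has to be discarded, although an eigenfunction could a priori be concentrated on it. For this we show that the infimum in \eqref{eq:varia} is almost reached by a function with controlled supremum norm.

The paper is organized as follows. Section \ref{sect:bounded} constructs these bounded functions, for any log-concave measure. Section \ref{sect:main} contains the main theorem and its proof. In Section \ref{sect:examples} we obtain the asymptotics of $\lambda_1(B_\alpha^n)$, we show that the best constant in \eqref{eq:kls} over the measures satisfying (C) or (S) tends to $4$, and we prove that the error in the main theorem cannot be $o(1/\log^3n)$.

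\section{Bounded almost extremal functions for log-concave measures}\label{sect:bounded}

Throughout, $c$ and $C$ are positive universal constants whose values may change, and $\gamma_s$ is the centered Gaussian measure with covariance $s\,\mathrm{Id}$. We drop the index $\mu$ when there is no ambiguity. We shall use the following known facts about a log-concave measure $\mu$.

\smallskip
$\circ$ We have $\lambda_1(\mu)\ge c/\mathrm{tr}\,\Cov(\mu)$, cf. \cite{kls,bob99}.

$\circ$ We have, even if $\mu$ is carried by a subspace,
\begin{equation}\label{eq:kp}
\lambda_1(\mu)^{-1}\le\lambda_1(\mu*\gamma_s)^{-1}\le\lambda_1(\mu)^{-1}+s .
\end{equation}
The first inequality is due to Klartag and Putterman \cite[Theorem 1.1]{kp}, and the second one is classical.

$\circ$ If $S$ is $1$-Lipschitz, then $\mu(|S-\int Sd\mu|\ge r)\le C\exp(-cr\sqrt{\lambda_1(\mu)})$, cf. \cite{bgl}.

$\circ$ If $V$ is smooth, the semigroup $P_t=e^{t\LL}$ satisfies $|\nabla P_th|\le P_t|\nabla h|$ and $\|\nabla P_th\|_\infty\le\|h\|_\infty/\sqrt{2t}$. Moreover, for smooth $h$ in the domain of $\LL$, Bochner's formula gives (cf. \cite{bgl})
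\begin{equation}\label{eq:bochner}
\int(\LL h)^2d\mu\ge\int\Big(\|\nabla^2h\|_{\rm HS}^2+\nabla^2V(\nabla h,\nabla h)\Big)d\mu .
\end{equation}

\noindent By the spectral theorem, the quotient $\EE(P_th)/\Var(P_th)$ is non-increasing in $t$, and
\begin{equation}\label{eq:jensen}
\Var(P_th)\ge\Var(h)\exp\big(-2t\,\EE(h)/\Var(h)\big).
\end{equation}
Finally, \eqref{eq:varia} shows that $\lambda_1$ is upper semicontinuous for the total variation distance.

E. Milman \cite{milman} proved that, under log-concavity, bounded Lipschitz functions determine the spectral gap up to a universal factor. We need a version of this principle in which the factor is close to $1$.

\begin{prop}\label{bounded}
Let $\mu$ be a log-concave probability measure on $\rr^d$ and let $\ell\ge C$. Then there is a smooth function $F$ with $\Var_\mu(F)=1$ and
$$\EE_\mu(F)\le\Big(1+\frac C{\ell^2}\Big)\lambda_1(\mu),\qquad\|F\|_\infty\le e^\ell,\qquad\|\nabla F\|_\infty\le e^\ell\sqrt{\lambda_1(\mu)} .$$
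\end{prop}

\begin{proof}
It suffices to obtain the last two bounds with $Ce^{4\ell}$ in place of $e^\ell$, and then to replace $\ell$ by $\ell/5$. We may assume that $V$ is smooth with $\delta\,\mathrm{Id}\le\nabla^2V\le\delta^{-1}\mathrm{Id}$ for some $\delta>0$. Indeed, convolving with a narrow Gaussian and multiplying by a wide one, we see that $\mu$ is a limit in total variation of such measures $\mu_k$. Since $\limsup\lambda_1(\mu_k)\le\lambda_1(\mu)$, the corresponding functions $F_k$ are uniformly bounded and uniformly Lipschitz, and a multiple of $F_k$ is suitable for $\mu$ when $k$ is large. After a dilation, we also assume that $\lambda_1(\mu)=1$.

The spectrum is then discrete. Let $f\neq0$ be an eigenfunction with $-\LL f=f$. By hypercontractivity and the bound $|\nabla f|\le e^tP_t|\nabla f|$, the functions $f$ and $|\nabla f|$ have moments of all orders. Hence $f^2$ is in the domain of $\LL$, with $\LL(f^2)=2|\nabla f|^2-2f^2$.

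\smallskip
\emph{Step 1: a regular majorant of $f$.} Consider the Markov operator $\RR=\ell^{-1}\int_0^\infty e^{-t/\ell}P_t\,dt$, and set
$$q=\RR(f^2),\qquad g=\sqrt q,\qquad w=\log g .$$
The function $q$ is smooth and positive, and
\begin{equation}\label{eq:res}
\LL q=(q-f^2)/\ell .
\end{equation}
We have $|\nabla q|\le2\RR(|f||\nabla f|)$, so the Cauchy--Schwarz inequality gives
$$|\nabla g|^2\le\RR(|\nabla f|^2)=q+\tfrac12\LL q .$$
Substituting in turn $\frac12\LL q=g\LL g+|\nabla g|^2$ and \eqref{eq:res}, we obtain
\begin{equation}\label{eq:pointwise}
-\LL g\le g,\qquad|\nabla w|^2\le2,\qquad f^2\le4\ell q .
\end{equation}
If $\chi$ is bounded and Lipschitz, an integration by parts therefore yields
\begin{equation}\label{eq:cut}
\EE(\chi h)\le\int\big(\chi^2+|\nabla\chi|^2\big)h^2d\mu\qquad\mbox{for }h=f\mbox{ and for }h=g .
\end{equation}

\emph{Step 2: the distribution of $q$.} Integrate the inequality $\LL q\le q/\ell$ against $(q+\vep)^{-1/\ell}$ and let $\vep\to0$. This gives $\int q^{-1-1/\ell}|\nabla q|^2d\mu\le\int q^{1-1/\ell}d\mu$. Thus $G=g^{1-1/\ell}$ satisfies $\EE(G)\le\frac14\int G^2d\mu$. Multiply $f$ by a constant so that $\int Gd\mu=1$. The Poincar\'e inequality then gives $\int G^2d\mu\le4/3$. The sets $\{G>4\}$ and $\{G<1/3\}$ each contribute at most $1/3$ to $\int Gd\mu$, so that $\mu(1/3\le G\le4)\ge1/12$. Since $q=G^2e^{2w/\ell}$, we deduce that
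\begin{equation}\label{eq:mass}
c\le\int_{\{w\le2\ell\}}q\,d\mu\le\int_{\{w\le4\ell\}}q\,d\mu\le C,\qquad\mu(w\ge\ell)\le Ce^{-2\ell}.
\end{equation}

\emph{Step 3: two candidates.} Let $\chi_k=\min\{1,(k+1-w/\ell)_+\}$. This function equals $1$ where $w\le k\ell$, vanishes where $w\ge(k+1)\ell$, and satisfies $|\nabla\chi_k|^2\le2/\ell^2$. Put
$$F_1=\chi_2f,\qquad F_2=(\chi_3-\chi_1)g,\qquad S=\{2\ell\le w\le3\ell\}.$$
Both functions are bounded by $e^{4\ell}$, by \eqref{eq:pointwise}, and $F_2=g$ on $S$. Integrating \eqref{eq:res} against $\chi_2^2$, we find
$$\int\chi_2^2(q-f^2)d\mu=4\int_S\chi_2\,q|\nabla w|^2d\mu\le8\int F_2^2d\mu ,$$
and hence, by \eqref{eq:mass},
\begin{equation}\label{eq:nontrivial}
\int F_1^2d\mu+8\int F_2^2d\mu\ge c .
\end{equation}
Integrating \eqref{eq:res} against $\chi_3$, which is a non-increasing function of $q$, gives $\int\chi_3f^2d\mu\le\int\chi_3q\,d\mu\le C$. With \eqref{eq:cut} and \eqref{eq:mass} it follows that
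$$\EE(F_i)\le\int F_i^2d\mu+\frac C{\ell^2},\qquad i=1,2 .$$
The means are negligible. Indeed $(\int F_2d\mu)^2\le C\mu(w\ge\ell)\le Ce^{-2\ell}$. Moreover $\int F_1d\mu=\int_S\nabla\chi_2\cdot\nabla f\,d\mu$, and $\int_S|\nabla f|^2d\mu\le\EE(\chi_3f)\le C\ell$ by \eqref{eq:pointwise}--\eqref{eq:mass}. Thus $(\int F_1d\mu)^2\le Ce^{-2\ell}$ as well.

By \eqref{eq:nontrivial}, one of the two functions $F_i$ therefore has variance at least $c$ and Rayleigh quotient at most $1+C/\ell^2$. By \eqref{eq:jensen} the same is true of $P_1F_i$, which is smooth and bounded by $e^{4\ell}$, as is its gradient. It remains to normalize its variance.
\end{proof}

Taking $\ell=\frac14\log(1/\delta)$ and using $F$ as a test function for a second measure, we obtain the following form of the stability theorem of \cite{milman}.

\begin{cor}\label{tv}
If two log-concave probability measures $\mu,\mu'$ on $\rr^d$ are at total variation distance at most $\delta\le c$, then $\lambda_1(\mu')\le\big(1+C/\log^2(1/\delta)\big)\lambda_1(\mu)$.
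\end{cor}

Indeed, passing from $\mu$ to $\mu'$ changes the variance of $F$ by at most $C\sqrt\delta$, and its energy by at most $C\sqrt\delta\,\lambda_1(\mu)$.

\section{Spectral gap under the symmetries of the cube or of the simplex}\label{sect:main}

We can now state the main result.

\begin{thm}\label{main}
Let $n\ge2$ and let $\mu$ be a permutation invariant log-concave probability measure satisfying {\rm(C)} or {\rm(S)}. If $\nu$ is the law of $x_1$ under $\mu$, then
$$\lambda_1(\mu)\le\lambda_1(\nu)\le\Big(1+\frac C{\log^2n}\Big)\lambda_1(\mu),$$
where $C$ is a universal constant.
\end{thm}

The first inequality follows by restricting \eqref{eq:varia} to functions of $x_1$. Since $\lambda_1(\mu)\ge c/(n\Var_\mu(x_1))\ge c\lambda_1(\nu)/n$, it is enough to prove the second one when $n$ exceeds a universal constant. We assume this in the whole section, and we set
$$K=\log^2n,\qquad\eta=n^{-1/20},\qquad\vep=5K\eta .$$

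Rename the measures of the theorem $\mu_0$ and $\nu_0$, and dilate them so that $\lambda_1(\mu_0)=1$. From now on $\mu=\mu_0*\gamma_{1/K}$, the convolution being taken in $\rr^n$ in both cases. This measure has the symmetries of $\mu_0$, and its marginal is $\nu=\nu_0*\gamma_{1/K}$. By \eqref{eq:kp} we have $1/2\le\lambda_1(\mu)\le1$ and $\lambda_1(\nu_0)^{-1}\ge\lambda_1(\nu)^{-1}-1/K$. The theorem thus reduces to the estimate
\begin{equation}\label{eq:goal}
\lambda_1(\nu)\le1+C/K .
\end{equation}

Let $e^{-V}$ and $e^{-W}$ be the densities of $\mu$ and $\nu$. As for any Gaussian convolution of a log-concave measure, they are smooth and
$$0\le\nabla^2V\le K\,\mathrm{Id},\qquad0\le W''\le K .$$
On each line directed by $e_i-e_j$, the function $V$ is convex and symmetric about the point where $x_i=x_j$. This gives the classical Schur--Ostrowski condition
\begin{equation}\label{eq:schur}
x_i\ge x_j\quad\Longrightarrow\quad\partial_iV(x)\ge\partial_jV(x).
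\end{equation}

\subsection{A one-dimensional model}

Let $[a,b]$ be the interval on which $W\le\min W+\log(1/\eta)$. The variance of $\nu$ is at most $2$, so $\max e^{-W}\ge1/8$ by Chebyshev's inequality. Also $W'^2\le2K(W-\min W)$, because $W''\le K$. Consequently
\begin{equation}\label{eq:bulk}
e^{-W}\ge\eta/8\ \mbox{ and }\ |W'|\le K\ \mbox{ on }[a,b],\qquad b-a\le8/\eta .
\end{equation}
Let $\widetilde W$ be the $C^1$ function which equals $W$ on $[a,b]$ and is affine on each of the two remaining half-lines.

\begin{lem}\label{model}
There are $\tilde\lambda>0$ with $\lambda_1(\nu)\le(1+C/K)\tilde\lambda$, and a $C^2$ function $u$ on $\rr$, such that
$$-u''+\widetilde W'u'=\tilde\lambda u,\qquad u'>0,\qquad|u''|\le3Ku' .$$
Moreover $u'$ is decreasing on $(-\infty,a]$ and increasing on $[b,\infty)$.
\end{lem}

\begin{proof}
Let $\tilde\nu$ be the probability measure with density proportional to $e^{-\widetilde W}$. Let $t_0$ be a minimizer of $W$, and let $m=\log(1/\eta)/(b-t_0)$ be the slope of the chord of $W$ over $[t_0,b]$. By convexity,
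$$\int_b^\infty e^{-\widetilde W}\le\frac{\eta\,e^{-W(t_0)}}m,\qquad\int_{t_0}^be^{-W}\ge\frac{(1-\eta)e^{-W(t_0)}}m .$$
The same holds to the left of $t_0$, so $\tilde\nu([a,b])\ge1-\eta$. Conditioning a measure on an interval does not decrease its spectral gap, as one sees by extending functions by constants. If $\nu'$ is the common conditional law of $\nu$ and $\tilde\nu$ on $[a,b]$, Corollary \ref{tv} then gives
$$\lambda_1(\nu)\le\lambda_1(\nu')\le(1+C/K)\lambda_1(\tilde\nu).$$

The first positive Neumann eigenvalue of $-\LL_{\tilde\nu}$ on $[-R,R]$ decreases, as $R\to\infty$, to some $\tilde\lambda\ge\lambda_1(\tilde\nu)$. Let $u_R$ be the associated increasing eigenfunction, normalized by $u_R(0)^2+u_R'(0)^2=1$. Along a subsequence, $u_R$ converges locally to a non-zero, non-decreasing solution $u$ of the announced equation. If $u'$ vanished at a point, then so would $u''$, and hence $u$, which is impossible. Thus $u'>0$.

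The locally Lipschitz function $\omega=u''/u'$ satisfies almost everywhere
$$\omega'=-\omega^2+\widetilde W'\omega+\widetilde W''-\tilde\lambda ,$$
and it is finite on the whole line. Where $|\omega|\ge3K$ we have $\omega'\le-\omega^2/2$. A value below $-3K$ would thus cause a blow-up to the right, and a value above $3K$ a blow-up to the left. Hence $|\omega|\le3K$. On $(b,\infty)$ we have $\widetilde W'>0$ and $\widetilde W''=0$, so $\omega'\le-\omega^2-\tilde\lambda$ wherever $\omega\le0$. This would again cause a blow-up, so $\omega>0$ on $(b,\infty)$. In the same way $\omega<0$ on $(-\infty,a)$.
\end{proof}

\subsection{The drift is almost one-dimensional}

Set $z_i(x)=\partial_iV(x)-\widetilde W'(x_i)$. Concentration of measure controls only averages over the coordinates, but \eqref{eq:schur} turns this into a control of each of them.

\begin{lem}\label{drift}
There is a set $B\subset\rr^n$ with $\mu(B)\le\exp(-n^{1/5})$ such that, for all $x\notin B$ and all $i$,
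$$x_i\ge a\ \Longrightarrow\ z_i(x)\ge-\vep,\qquad\qquad x_i\le b\ \Longrightarrow\ z_i(x)\le\vep .$$
\end{lem}

\begin{proof}
We treat the first implication, the second one being its mirror image. Differentiating twice the identity $e^{-W(x_1)}=\int e^{-V}dx_2\cdots dx_n$ gives, under $\mu$,
$$\mathbb E(\partial_1V\,|\,x_1)=W'(x_1),\qquad\Var(\partial_1V\,|\,x_1)=\mathbb E(\partial_{11}V\,|\,x_1)-W''(x_1)\le K .$$
By Cantelli's inequality, the event $\{\partial_1V\ge W'(x_1)-K\eta\}$ has conditional probability at least $K\eta^2/(1+K\eta^2)\ge\eta^2/2$.

Fix $t\in[a,b]$. On $[t-2\eta,t-\eta]$ we have $e^{-W}\ge\eta/16$ and $W'\ge W'(t)-2K\eta$, by \eqref{eq:bulk} and the bound on $W''$. So with probability at least $\eta^4/32$, the point $(x_1,\partial_1V(x))$ lies in the quadrant
$$Q_t=(-\infty,t-\eta]\times[W'(t)-3K\eta,\infty).$$
Let $\psi_t=(1-\mathrm{dist}(\cdot,Q_t)/\eta)_+$ and
$$S_t(x)=\frac1n\sum_{j=1}^n\psi_t\big(x_j,\partial_jV(x)\big).$$
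By permutation invariance, $\int S_td\mu\ge\eta^4/32$. The map $x\mapsto(x,\nabla V(x))$ is $2K$-Lipschitz, so $S_t$ is Lipschitz with constant $2K/(\eta\sqrt n)$. Since $\lambda_1(\mu)\ge1/2$, concentration yields
$$\mu(S_t=0)\le C\exp(-c\eta^5\sqrt n/K)=C\exp(-cn^{1/4}/K).$$

Choose a subdivision of $[a,b]$ of mesh at most $\eta$, with at most $10/\eta^2$ points including $a$ and $b$. Outside a set of measure $\frac12\exp(-n^{1/5})$, we have $S_t(x)>0$ for all its points $t$. For such an $x$, suppose that $x_i\ge a$, and let $t$ be the largest point of the subdivision with $t\le x_i$. There is an index $j$ with $x_j\le t$ and $\partial_jV(x)\ge W'(t)-4K\eta$. By \eqref{eq:schur},
$$\partial_iV(x)\ge\partial_jV(x)\ge W'(t)-4K\eta\ge\widetilde W'(x_i)-5K\eta ,$$
as required.
\end{proof}

\subsection{A Poincar\'e inequality for antisymmetric functions}

Let $\Phi$ be the set of vectors $(e_i-e_j)/\sqrt2$ in case (S), and $(e_i\pm e_j)/\sqrt2$ in case (C), with $i<j$. For $r\in\Phi$, let $\sigma_r$ be the reflection in $r^\perp$. These reflections generate a group $\GG$ which preserves $\mu$, and they are all conjugate in $\GG$. Every element of $\GG$ is a product of at most $2n$ of them. Set
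$$\Lambda=\min\Big\{2,\ \frac{\tilde\lambda-1/K}{1+1/K}\Big\},\qquad\beta=\exp(-n^{1/6}).$$

\begin{lem}\label{odd}
Let $f$ be smooth and bounded, with finite energy. If $f\circ\sigma_r=-f$ for some $r\in\Phi$, then
$$\Lambda\int f^2d\mu\le\EE(f)+\beta\|f\|_\infty^2 .$$
\end{lem}

\begin{proof}
We may assume that $\sigma_r$ exchanges $x_1$ and $x_2$. Write $d=x_1-x_2$ and $\Omega=\{d>0\}$. We use the classical ground state inequality: if $U$ is positive and $C^2$ on $\Omega$, and $h$ is Lipschitz with compact support in $\Omega$, then
\begin{equation}\label{eq:ground}
\EE(h)-\int\frac{-\LL U}U\,h^2d\mu=\int U^2|\nabla(h/U)|^2d\mu\ge0 .
\end{equation}
For $U=\sqrt d$ we have $-\LL U/U\ge1/(2d^2)$ by \eqref{eq:schur}. This gives the Hardy inequality
\begin{equation}\label{eq:hardy}
\int\frac{h^2}{d^2}\,d\mu\le2\,\EE(h).
\end{equation}

Now take $U(x)=u(x_1)-u(x_2)$, with $u$ from Lemma \ref{model}, and write $u_i'=u'(x_i)$. Then
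$$-\LL U=\tilde\lambda U+Z,\qquad Z=z_1u_1'-z_2u_2' .$$
Since $|u''|\le3Ku'$, the oscillation of $u'$ on $[x_2,x_1]$ is at most $3KU$, while its mean value is $U/d$. Hence
\begin{equation}\label{eq:osc}
|u_1'-u_2'|\le3KU,\qquad\max(u_1',u_2')\le(3K+1/d)\,U .
\end{equation}
We claim that $Z\ge-\vep(u_1'+u_2')$ on $\Omega\setminus B$. There are three cases.

$\circ$ If $x_1\ge a$ and $x_2\le b$, then $z_1\ge-\vep$ and $z_2\le\vep$ by Lemma \ref{drift}.

$\circ$ If $x_1>x_2>b$, then $z_1\ge z_2\ge-\vep$ by \eqref{eq:schur} and Lemma \ref{drift}, and $u_1'\ge u_2'$. Thus $Z\ge z_2(u_1'-u_2')\ge-\vep u_1'$.

$\circ$ If $a>x_1>x_2$, then $z_2\le z_1\le\vep$ and $u_1'\le u_2'$. Thus $Z\ge z_1(u_1'-u_2')\ge-\vep u_2'$.

\noindent On $\Omega\cap B$ a rough bound is enough. We write $Z=(z_1-z_2)u_1'+z_2(u_1'-u_2')$. By \eqref{eq:schur} we have $z_1-z_2\ge-K\min(d,2)$, and also $|z_2|\le K+|\partial_2V|$. Using \eqref{eq:osc} in both regions, we get on $\Omega$
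$$\frac{-\LL U}U\ge\tilde\lambda-2\vep\Big(3K+\frac1d\Big)-\big(10K^2+3K|\partial_2V|\big)\mathbf 1_B .$$
We have $2/d\le1+1/d^2$ and $\int(\partial_2V)^2d\mu=\int\partial_{22}V\,d\mu\le K$. So \eqref{eq:ground} and \eqref{eq:hardy} imply
$$(\tilde\lambda-7K\vep)\int h^2d\mu\le(1+2\vep)\,\EE(h)+13K^2\sqrt{\mu(B)}\,\|h\|_\infty^2 .$$
As $f$ vanishes on $\partial\Omega$, the function $f\mathbf 1_\Omega$ is a limit in $H^1(\mu)$ of such functions $h$ with $\|h\|_\infty\le\|f\|_\infty$. The other half-space contributes the same integrals. The lemma follows, since $7K\vep\le1/K$ and $26K^2\sqrt{\mu(B)}\le\beta$ for large $n$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

By Lemma \ref{model} and the definition of $\Lambda$, the estimate \eqref{eq:goal} will follow from
\begin{equation}\label{eq:final}
\Lambda\le1+C/K ,
\end{equation}
because the right-hand side is smaller than $2$ for large $n$. We may assume that $\Lambda\ge1$. Proposition \ref{bounded} with $\ell=\log n$ provides a smooth $F$ such that
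$$\Var(F)=1,\qquad\EE(F)\le1+C/K,\qquad\|F\|_\infty\le n,\qquad\|\nabla F\|_\infty\le n .$$
Let $\bar F$ be the average of $F\circ\sigma$ over $\sigma\in\GG$. We estimate separately the decay of $F-\bar F$ and of $\bar F$ along the semigroup, which commutes with $\GG$.

For $r\in\Phi$, the function $f_t=P_t(F-F\circ\sigma_r)$ is odd under $\sigma_r$ and bounded by $2n$. By Lemma \ref{odd},
$$\frac d{dt}\int f_t^2d\mu=-2\,\EE(f_t)\le-2\Lambda\int f_t^2d\mu+8\beta n^2 ,$$
so that $\int f_t^2d\mu\le4n^2(e^{-2\Lambda t}+\beta)$. Writing each $\sigma\in\GG$ as a product of at most $2n$ reflections and using the triangle inequality, we obtain
\begin{equation}\label{eq:noninv}
\int\big(P_t(F-\bar F)\big)^2d\mu\le16n^4(e^{-2\Lambda t}+\beta).
\end{equation}

For the invariant part we use an idea of Klartag \cite{klartag}, developed in \cite{bce,bk}: the derivatives of an invariant function are antisymmetric, and Bochner's formula transfers estimates from the derivatives to the function. Let $h_t=P_t\bar F$, $t>0$. For $r\in\Phi$, the function $\partial_rh_t$ is odd under $\sigma_r$ and bounded by $n$, and it has finite energy by \eqref{eq:bochner}. Let $\Pi$ be the identity in case (C), and the orthogonal projection onto $H$ in case (S). Then
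$$\Pi=\kappa\sum_{r\in\Phi}r\otimes r\quad\mbox{with }\kappa|\Phi|\le n,\qquad\mbox{and}\qquad\nabla^2V\ge K(\mathrm{Id}-\Pi).$$
The last inequality holds in case (S) because $\mu$ is then the product of a log-concave measure on $H$ and of a Gaussian measure of variance $1/K$ on $H^\perp$. By \eqref{eq:bochner}, Lemma \ref{odd} and the inequality $K\ge\Lambda$,
\begin{align*}
-\frac12\frac d{dt}\EE(h_t)=\int(\LL h_t)^2d\mu
&\ge\kappa\sum_{r\in\Phi}\EE(\partial_rh_t)+K\int|(\mathrm{Id}-\Pi)\nabla h_t|^2d\mu\\
&\ge\Lambda\,\EE(h_t)-\beta n^3 .
\end{align*}
Hence $\Var(h_t)\le2\,\EE(h_t)\le2n^3(e^{-2\Lambda t}+\beta)$. Together with \eqref{eq:noninv} and \eqref{eq:jensen}, this gives
$$e^{-2t(1+C/K)}\le\Var(P_tF)\le Cn^4(e^{-2\Lambda t}+\beta).$$
Choose $t=K\log n$. Then $\beta\le e^{-4t}\le e^{-2\Lambda t}$ for large $n$, and taking logarithms yields \eqref{eq:final}. This proves the theorem. \qed

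\section{Asymptotically optimal constants and examples}\label{sect:examples}

\subsection{The $\ell_\alpha^n$ balls and the exponential power distributions}

The one-dimensional spectral gaps studied in \cite{bjm1} turn out to be the constants missing from the estimates of \cite{sodin,lw}.

\begin{cor}\label{balls}
As $n\to\infty$ we have, uniformly in $\alpha\in[1,\infty)$,
$$\lambda_1(B_\alpha^n)=\Big(1+O\Big(\frac1{\log^2n}\Big)\Big)\,\lambda_1(\mu_\alpha)\,n^{2/\alpha}.$$
In particular the cross-polytope satisfies $\lambda_1(B_1^n)\sim n^2/4$.
\end{cor}

\begin{proof}
The uniform measure on $n^{1/\alpha}B_\alpha^n$ satisfies (C). Its marginal $\nu$ has density proportional to $\rho(t)=(1-|t|^\alpha/n)_+^{(n-1)/\alpha}$. The function $v\mapsto v+(n-1)\log(1-v/n)$ is maximal at $v=1$, where it is at most $1/n$. Hence $\rho(t)\le e^{1/n}e^{-|t|^\alpha/\alpha}$. With $y=1+(n-1)/\alpha$, the log-convexity of $\Gamma$ gives
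$$\frac{\int\rho(t)dt}{\int e^{-|t|^\alpha/\alpha}dt}=\Big(\frac n\alpha\Big)^{1/\alpha}\frac{\Gamma(y)}{\Gamma(y+1/\alpha)}\ge\Big(\frac n{n+\alpha-1}\Big)^{1/\alpha}\ge e^{-1/n}.$$
Thus $\nu\le e^{2/n}\mu_\alpha$, and these two measures are at total variation distance at most $2/n$. We conclude by Corollary \ref{tv} and Theorem \ref{main}, recalling that $\lambda_1(\mu_1)=1/4$.
\end{proof}

By \cite[Theorem 2.1]{bjm1}, the limit of $n^{-2/\alpha}\lambda_1(B_\alpha^n)$ therefore lies between $\alpha^2/4$ and $2^{1-2/\alpha}$ for $\alpha\in[1,2]$.

\subsection{The KLS constant of the symmetric class}

Theorem \ref{main} gives a proof of \eqref{eq:kls} under (C) or (S) which also identifies the limit of the best constant. This limit is specific to the symmetric setting: according to \cite{mm}, Bizeul has constructed log-concave measures showing that the constant in \eqref{eq:kls} is at least $5$ in general.

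\begin{thm}\label{four}
Every measure $\mu$ as in Theorem \ref{main} satisfies
$$\lambda_1(\mu)^{-1}\le\Big(4+\frac C{\log^2n}\Big)\|\Cov(\mu)\|_{\rm op}.$$
For the uniform measure on the regular simplex with $n$ vertices, the ratio of $\lambda_1(\mu)^{-1}$ to $\|\Cov(\mu)\|_{\rm op}$ tends to $4$.
\end{thm}

We need the optimal constant on the real line, where Bobkov \cite{bob99} obtained the value $12$. We claim no priority for the next lemma, but include a proof based on \eqref{eq:chen}.

\begin{lem}\label{line}
A log-concave probability measure $\nu$ on $\rr$ with variance $\sigma^2$ satisfies $\lambda_1(\nu)\ge1/(4\sigma^2)$.
\end{lem}

\begin{proof}
By approximation and upper semicontinuity, we may assume that $\nu$ is centered, with density $p=e^{-W}$, where $W$ is smooth and $\delta\le W''\le1/\delta$. Let $k(x)=\int_x^\infty yp(y)dy$, and let $\tau=k/p>0$ be the Stein kernel, which solves $\tau'=W'\tau-x$. For $f'=\sqrt k/p$ we find
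$$-\LL_\nu f=\frac x{2\sqrt k},\qquad\frac{(-\LL_\nu f)'}{f'}=\frac{2\tau+x^2}{4\tau^2}.$$
By \eqref{eq:chen}, it suffices to prove at each point $x_0$ that
\begin{equation}\label{eq:stein}
\tau(x_0)\le\sigma^2+\sigma\sqrt{\sigma^2+x_0^2}.
\end{equation}
By continuity we may suppose $W'(x_0)\ne0$, and then $W'(x_0)=1$ after a linear change of variable.

Let $\tilde\tau(x)=1+x-Ae^x$ be the solution of $\tilde\tau'=\tilde\tau-x$ with $\tilde\tau(x_0)=\tau(x_0)$. The derivative of $e^{-x}(\tau-\tilde\tau)$ is $e^{-x}(W'-1)\tau$, which has the sign of $x-x_0$. Hence $\tilde\tau\le\tau$ on $\rr$. For large $x$, the function $\tau\le x/W'+1/W'^2$ is bounded, so $A>0$. Also $A<1$, because $\tilde\tau(x_0)>0$. Thus $\{\tilde\tau>0\}$ is a bounded interval $J=(m-t,m+t)$ containing $0$. Since $(\tilde\tau e^{-x})'=-xe^{-x}$, the law with density proportional to $e^{-x}\mathbf 1_J$ is centered and has Stein kernel $\tilde\tau$. With $s=t/\sinh t$, a direct computation shows that its variance is $1-s^2$, and that
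$$m=t\coth t-1,\qquad A=se^{-m}.$$

By Fubini's theorem, $\int k\,dx=\sigma^2$ and $\int(k(0)-k)x^{-2}dx=1$. Therefore
$$\sigma^2=\frac{\int\hat k\,dx}{\int(1-\hat k)\,x^{-2}dx},\qquad\hat k(x):=\frac{k(x)}{k(0)}=\exp\Big(-\int_0^x\frac{y\,dy}{\tau(y)}\Big).$$
This expression is non-decreasing in $\tau$, and it also holds for the truncated law, with $\hat k=0$ outside $J$. Hence $\sigma^2\ge1-s^2$, and \eqref{eq:stein} will follow from
\begin{equation}\label{eq:explicit}
1+x-Ae^x\le(1-s^2)\big(1+\sqrt{1+x^2}\big),\qquad x\in\rr .
\end{equation}

Put $v_j=t^2/(\pi j)^2$. The product formula for $\sinh$ gives
$$m=2\sum_{j\ge1}\frac{v_j}{1+v_j}\le2\sum_{j\ge1}\log(1+v_j)=2\log(1/s),$$
so $A\ge s^3$. The left-hand side of \eqref{eq:explicit} increases on $(-\infty,0]$, so we may take $x=\sinh\theta$ with $\theta\ge0$. It then suffices to show that
$$M(\theta):=\min_{0<s\le1}\big(s^{-2}e^{-\theta}+se^{\sinh\theta}\big)\ge1+\cosh\theta .$$
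Let $\theta_0+\sinh\theta_0=\log2$. For $\theta\le\theta_0$ the minimum is at $s=1$, and $M(\theta)\ge2\cosh\theta$. For $\theta\ge\theta_0$ we have $M(\theta)=3\cdot2^{-2/3}e^{(2\sinh\theta-\theta)/3}$, whence
$$(\log M)'=\frac{2\cosh\theta-1}3\ge\frac{1+\theta^2}3\ge\tanh\frac\theta2=\big(\log(1+\cosh\theta)\big)' .$$
So the inequality persists beyond $\theta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{four}]
The upper bound follows from Theorem \ref{main} and Lemma \ref{line}, since $\Var_\mu(x_1)\le\|\Cov(\mu)\|_{\rm op}$. Now let $\mu$ be uniform on the simplex $\{x\in H:\min_ix_i\ge-1\}$. Then $\|\Cov(\mu)\|_{\rm op}=n/(n+1)$, and $x_1+1$ has density $\frac{n-1}n(1-t/n)^{n-2}$ on $[0,n]$. This law converges in total variation to the exponential distribution, whose spectral gap is $1/4$. Hence $\lambda_1(\mu)\to1/4$, by Corollary \ref{tv} and Theorem \ref{main}.
\end{proof}

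\subsection{The speed of convergence}

For spherically symmetric log-concave measures, the results of \cite{bjm2} give Theorem \ref{main} with an error $O(1/n)$. Under the symmetries of the cube, no polynomial rate is possible.

\begin{prop}\label{rate}
For every large $n$ there is a log-concave probability measure $\mu$ on $\rr^n$, with the symmetries of the cube, whose coordinate marginal $\nu$ satisfies $\lambda_1(\nu)\ge(1+c/\log^3n)\lambda_1(\mu)$.
\end{prop}

\begin{proof}
Let $R=\log n$, and let $\mu$ be the measure $\mu_1^{\otimes n}$ conditioned on the convex set
$$\{x:\ |x_i|\le R+2\ \mbox{ and }\ |x_i|+|x_j|\le2R\ \mbox{ for all }i\ne j\}.$$
Write $x=(t,y)$ with $y\in\rr^{n-1}$, and $M=\max_j|y_j|$. Let $\pi$ be the measure $\mu_1^{\otimes(n-1)}$ conditioned on those constraints which involve only $y$. They hold on the event $\{M\le R-3\}$, whose probability under the product measure is $(1-e^3/n)^{n-1}\ge c$. We have
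$$\mu(dt,dy)=N^{-1}e^{-|t|}\,\mathbf 1_{\{|t|\le R+2,\ M\le2R-|t|\}}\,dt\,\pi(dy),\qquad c\le N\le2 .$$
So $\nu$ has density $N^{-1}e^{-|t|}\rho(|t|)$ on $[-R-2,R+2]$, where $\rho(t)=\pi(M\le2R-t)$ is log-concave and $c\le\rho\le1$. On $[0,R-2]$ we have $\rho=1$. On $[R,R+2]$ the function $\rho$ is proportional to $(1-e^{t-2R})^{n-1}$, so that $c\le-\rho'/\rho\le C$ there. By log-concavity, $0\le-\rho'/\rho\le C$ on all of $[0,R+2]$.

Let $\lambda=\lambda_1(\nu)$ and let $u$ be the associated odd increasing eigenfunction:
$$-u''+u'-\lambda u=\frac{\rho'}\rho\,u'\quad\mbox{on }[0,R+2],\qquad u'(R+2)=0 .$$
Testing with a linear function gives $\lambda\le C$. Since $\rho$ is non-increasing, an integration by parts gives $\int u^2d\nu\le2\int|uu'|d\nu$, so $\lambda\ge1/4$. The function $v=ue^{-t/2}$, normalized by $v(R+2)=1$, solves
$$v''=\Big(\frac14-\lambda\Big)v-\frac{\rho'}\rho\Big(v'+\frac v2\Big),\qquad v'(R+2)=-\frac12 .$$
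Hence $|v|+|v'|\le C$ on $[R-2,R+2]$. On $[0,R-2]$ the function $v$ is non-negative and concave, so $v\le CR$. This shows that $\int u^2d\nu\le CR^3$. Moreover, the identity $u'(t)e^{-t}\rho(t)=\lambda\int_t^{R+2}u(r)e^{-r}\rho(r)dr$ shows that $u'\ge ce^{R/2}$ on $[R,R+1]$.

Let $\varphi$ be the odd function equal to $(\frac12-|t-R-\frac12|)_+$ for $t\ge0$. Put
$$\psi(y)=\min\{1,(R-2-M)_+\},\qquad h(t,y)=e^{R/2}\varphi(t)\psi(y).$$
Then $\EE_\mu(h)+\int h^2d\mu\le C$ and $\int\psi\,d\pi\ge c$. The constraint $M\le2R-|t|$ is void where $\psi\ne0$. Viewing $u$ as a function on $\rr^n$ and integrating by parts in $t$, we thus get
$$\int(\nabla u\cdot\nabla h-\lambda uh)\,d\mu=\frac{2e^{R/2}}N\int\psi\,d\pi\int_R^{R+1}\frac{\rho'}\rho\,u'\varphi\,e^{-t}dt\le-c .$$
Since $\EE_\mu(u)=\lambda\int u^2d\mu$, for a small universal $\delta>0$ the centered function $f=u+\delta h$ satisfies $\EE_\mu(f)-\lambda\int f^2d\mu\le-c$ and $\int f^2d\mu\le CR^3$. Therefore $\lambda_1(\mu)\le\lambda-c/R^3$.
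\end{proof}

We end with two comments. The first is that the optimal error in Theorem \ref{main} lies between $c/\log^3n$ and $C/\log^2n$, and we have not determined its exact order. The second is that the assumptions of that theorem cannot be weakened to unconditionality together with an irreducible symmetry group acting transitively on the coordinates. A product of $n/2$ discs has these properties. Its spectral gap is that of one disc, and its coordinate marginal is the semicircle law. The ratio of the two spectral gaps does not depend on $n$, and it differs from $1$ because no first Neumann eigenfunction of the disc depends on one coordinate only.

\end{document}
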